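# Minimal and maximal positive bases with maximal cosine measure: one short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cosine measure describes how well a positive basis covers the directions of $\mathbb{R}^n$. Nævdal showed that it is at most $1/n$ for positive bases of size $n+1$ and at most $1/\sqrt n$ for positive bases of size $2n$, and he determined the cases of equality. This paper derives both bounds, and the necessity of both equality conditions, by expanding the mean of a single square. The proof uses no matrices, induction, volumes or convex geometry. Sufficiency of the equality conditions is checked directly.

**Keywords** Positive basis · Cosine measure · Averaging

## 1 Introduction

Positive bases go back to Davis [3]. They serve as sets of search directions in derivative-free optimization, where a larger cosine measure gives better convergence estimates [2, 11]. A positive basis for $\mathbb{R}^n$ has between $n+1$ and $2n$ elements, and is called *minimal* or *maximal* at these two extremes.

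Nævdal [12] found the best positive bases of both extreme sizes. Up to the lengths of the vectors, they are the regular simplex, with cosine measure $1/n$, and an orthonormal basis together with its negative, with cosine measure $1/\sqrt n$. His two theorems have separate proofs based on Gram matrices. The present paper obtains both from one computation, formula (4) below.

Other proofs are known for each size separately. The cosine measure of a positive spanning set of unit vectors is the radius of the largest ball about the origin inside their convex hull (see [6, Lemma 5.1]). The minimal case therefore follows from the classical inequality $R\ge nr$ between the circumradius and inradius of a simplex [5, 10]. The bound in the maximal case is the two-sided version of the problem [9], whose posted solution chooses signs for vectors orthogonal to all but one of the given vectors. Recently Ivanov [8] proved the bound $1/\sqrt n$, with its equality case, for all positive spanning sets of size $2n$, as conjectured in [4]. That stronger result rests on estimates for Gaussian measures of cones.

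Several ingredients below are borrowed. The test vector $\mathbf x$, its pairing with a positive relation, and the use of a short signed sum in the maximal case come from [12]. For a simplex, our weights correspond to the facet volumes used by Klamkin and Tsintsifas [10]. Averaging over signs is standard [1, Chapter 2], and Ivanov [8] averages the squared norms of such test vectors with Gaussian weights. The contribution here is to omit one random vector from each block of the basis and compare $\mathbf x$ with the sum of the omitted vectors. This treats both sizes, and their equality cases, at once.

We now fix the terminology. A finite set $D\subset\mathbb{R}^n$ of nonzero vectors is a *positive spanning set* if every vector of $\mathbb{R}^n$ is a nonnegative combination of its elements. It is a *positive basis* if no proper subset has this property. Its *cosine measure* is

$$\operatorname{cm}(D)=\min_{\|\mathbf u\|=1}\ \max_{\mathbf v\in D}\frac{\mathbf u^T\mathbf v}{\|\mathbf v\|}.$$

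These notions are unaffected by scaling the vectors of $D$ to unit length.

Section 2 contains two elementary facts and the lemma that does the work. The theorems are deduced in Sect. 3, and Sect. 4 compares the proof with the earlier ones.

## 2 Some background about positive relations

Let $D$ be a positive spanning set. First, $\operatorname{cm}(D)>0$. Indeed, a unit vector $\mathbf u$ attaining the minimum is a nonnegative combination of $D$, so $\mathbf u^T\mathbf u>0$ forces $\mathbf u^T\mathbf v>0$ for some $\mathbf v\in D$.

Second, call a finite set $B$ of vectors *balanced* if there are weights $p(\mathbf v)>0$ with

$$\sum_{\mathbf v\in B}p(\mathbf v)=1,\qquad \sum_{\mathbf v\in B}p(\mathbf v)\,\mathbf v=\mathbf 0. \tag{1}$$

Then $D$ is balanced: write $-\sum_{\mathbf v\in D}\mathbf v=\sum_{\mathbf v\in D}a_{\mathbf v}\mathbf v$ with $a_{\mathbf v}\ge0$, and take $p(\mathbf v)$ proportional to $1+a_{\mathbf v}$. In particular $D$ is linearly dependent, so it has at least $n+1$ elements.

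Thus a minimal positive basis is one balanced block of $n+1$ vectors. A normalized maximal positive basis consists of $n$ balanced blocks $\{\mathbf v_i,-\mathbf v_i\}$. The following lemma covers both.

**Lemma 1** *Let $n=km$, and let $D$ be a positive spanning set of unit vectors in $\mathbb{R}^n$ that is partitioned into balanced blocks $D_1,\dots,D_k$ of $m+1$ vectors each. Then*

$$\operatorname{cm}(D)\le\frac1{m\sqrt k}.$$

*If equality holds, then for every choice of $\mathbf y_1\in D_1,\dots,\mathbf y_k\in D_k$ and every unchosen $\mathbf v\in D$,*

$$\mathbf v^T(\mathbf y_1+\dots+\mathbf y_k)=-1/m. \tag{2}$$

*Proof* Choose the $\mathbf y_j\in D_j$ independently at random, with the weights in (1) as probabilities, and put $\mathbf s=\mathbf y_1+\dots+\mathbf y_k$. The $\mathbf y_j$ are independent unit vectors with mean zero, so $\mathbb E\|\mathbf s\|^2=k$.

By (1), each $\mathbf y_j$ is a linear combination of the rest of its block. Hence the $n$ unchosen vectors span $\mathbb{R}^n$ and form a basis. Let $\mathbf x$ be the vector with $\mathbf x^T\mathbf v=1$ for every unchosen $\mathbf v$. Taking the inner product of $\mathbf x$ with the relation (1) for $D_j$ gives

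$$\mathbf x^T\mathbf y_j=1-\frac1{p(\mathbf y_j)},\qquad\text{and so}\qquad \mathbb E\,\mathbf x^T\mathbf y_j=1-(m+1)=-m. \tag{3}$$

In particular $\mathbf x^T\mathbf v\le1$ for all $\mathbf v\in D$, so testing with $\mathbf u=\mathbf x/\|\mathbf x\|$ gives $\|\mathbf x\|\le1/\operatorname{cm}(D)$. Therefore

$$0\le\mathbb E\|\mathbf x+m\mathbf s\|^2=\mathbb E\|\mathbf x\|^2-2km^2+km^2\le\frac1{\operatorname{cm}(D)^2}-km^2. \tag{4}$$

This is the bound. Every choice has positive probability, so equality forces $\mathbf x=-m\mathbf s$ for every choice, which gives (2). $\square$

## 3 Results

The two theorems of [12] correspond to the cases $k=1$ and $m=1$.

**Theorem 1** *Let $D=\{\mathbf v_1,\dots,\mathbf v_{n+1}\}$ be a minimal positive basis for $\mathbb{R}^n$, scaled to unit length.*

1. *$\operatorname{cm}(D)\le1/n$.*
2. *Equality holds if and only if $\mathbf v_i^T\mathbf v_j=-1/n$ for all $i\ne j$. Such bases exist for every $n$.*

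*Proof* Apply Lemma 1 with $k=1$ and $m=n$. It gives the bound, and in the case of equality (2) reads $\mathbf v_i^T\mathbf v_j=-1/n$ for $i\ne j$.

Conversely, assume these inner products. Then $\sum_i\mathbf v_i=\mathbf 0$, since this sum is orthogonal to every $\mathbf v_j$. Given a unit vector $\mathbf u$, write $-\mathbf u=\sum_i a_i\mathbf v_i$. Subtracting the smallest coefficient from all of them, we may assume that every $a_i\ge0$ and some $a_j=0$. The triangle inequality gives

$$\mathbf u^T\mathbf v_j=\frac1n\sum_i a_i\ge\frac{\|\mathbf u\|}n=\frac1n,$$

so $\operatorname{cm}(D)=1/n$.

For existence, project the standard basis of $\mathbb{R}^{n+1}$ orthogonally onto the hyperplane of coordinate sum zero, and normalize. The resulting vectors have pairwise inner products $-1/n$. They span the hyperplane and sum to zero, so they span it positively, which no $n$ vectors can do. $\square$

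The proof of the bound used only that $D$ is a positive spanning set of size $n+1$. This gives the following.

**Corollary 1** *Among positive spanning sets of $n+1$ vectors in $\mathbb{R}^n$, the largest cosine measure is $1/n$.*

As in [12], the second theorem is stated for bases of the form below. Every positive basis of size $2n$ has this form [13, Theorem 6.3].

**Theorem 2** *Let $D=\{\mathbf v_1,\dots,\mathbf v_n,-\delta_1\mathbf v_1,\dots,-\delta_n\mathbf v_n\}$, with all $\delta_i>0$, be a maximal positive basis for $\mathbb{R}^n$.*

1. *$\operatorname{cm}(D)\le1/\sqrt n$.*
2. *Equality holds if and only if $\mathbf v_i^T\mathbf v_j=0$ for all $i\ne j$.*

*Proof* Normalize, and apply Lemma 1 to the blocks $\{\mathbf v_i,-\mathbf v_i\}$, with $k=n$ and $m=1$. It gives the bound. In the case of equality, (2) with $\mathbf v=-\mathbf y_i$ reads $\sum_{j\ne i}\mathbf y_i^T\mathbf y_j=0$, for all choices $\mathbf y_j=\pm\mathbf v_j$. Reversing a single $\mathbf y_j$ with $j\neq i$ and subtracting gives $\mathbf v_i^T\mathbf v_j=0$.

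Conversely, if the $\mathbf v_i$ are orthonormal, every unit vector $\mathbf u$ satisfies $\sum_i(\mathbf u^T\mathbf v_i)^2=1$. Hence $|\mathbf u^T\mathbf v_i|\ge1/\sqrt n$ for some $i$, and $\operatorname{cm}(D)=1/\sqrt n$. $\square$

## 4 Discussion

The proofs in [12] select one good test vector. For minimal bases this involves a smallest coefficient and the kernel of a Gram matrix. For maximal bases it involves a Schur complement, matrix square roots and an induction on signs. Each selection is then revisited to settle equality.

The other short route combines the simplex inequality [5, 10] with the sign argument of [9]. Each of these is brief as a proof of one inequality. For the full statement, however, they require two unrelated arguments, a translation from radii to the cosine measure, and two analyses of equality. In the proof above nothing has to be selected, and the square that proves the bounds also identifies the extremal bases when it vanishes.

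The blocks need not have the same size. Suppose that a positive spanning set $D$ of unit vectors is partitioned into balanced blocks of sizes $m_j+1$, where $\sum_j m_j=n$. Then (3) gives $\mathbb E\,\mathbf x^T\mathbf y_j=-m_j$, and (4) becomes

$$0\le\mathbb E\Big\|\mathbf x+\sum_j m_j\mathbf y_j\Big\|^2\le\frac1{\operatorname{cm}(D)^2}-\sum_j m_j^2 .$$

Hence $\operatorname{cm}(D)\le(\sum_j m_j^2)^{-1/2}$. Positive bases with mutually orthogonal blocks were studied in [7], and this bound needs no orthogonality. Not every positive basis of intermediate size has such a partition, so the general problem for sizes strictly between $n+1$ and $2n$ is not settled here.
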